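# Diagonalisation SGD at Any Nesting Depth: Sharp Schedules & Convergence Rates via Blended Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonalisation SGD (DSGD) minimises the expectation of a discontinuous program by following reparameterisation gradients of ever sharper smoothings. Wagner, Khajwal and Ong proved that the true gradient vanishes along a subsequence, for a syntactic class of programs and for schedules that slow down with the nesting depth $\ell$ of guards. We prove that it vanishes along the whole sequence, for more programs and under a sharp condition on the schedule. We then introduce a *blended* smoothing for which DSGD is correct on every program, with schedules independent of $\ell$. For non-degenerate polynomial guards, a kernel built from Bernstein–Sato polynomials gives mean squared gradient $O(N^{-1/2+\epsilon})$ and local convergence at rate $O(k^{-1/2+\epsilon})$. In contrast, with power-law step sizes no choice of accuracy coefficients lets the original smoothing beat the local exponent $1/(\ell+2)$ on an explicit program.

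## 1 INTRODUCTION

We consider the minimisation of
$$g(\theta)=\mathbb E_{s\sim\mathcal D}\big[[\![F]\!](\phi_\theta(s))\big],\tag{1}$$
where $\phi_\theta$ is a smooth reparameterisation and $[\![F]\!]$ is the function computed by a program $F$ with if-statements. Such objectives arise in variational inference for probabilistic programs.

**Gradient Based Optimisation.** Differentiating inside the expectation ignores the jumps of $[\![F]\!]$ and gives a biased estimator (Lee et al., 2018). Khajwal et al. (2023) replace each conditional by a sigmoid mixture of its branches, whose sharpness is set by an accuracy coefficient $\eta$. The DSGD algorithm of Wagner, Khajwal and Ong (2024), henceforth WKO, lets $\eta=\eta_k$ tend to $0$ during the run.

Their main theorem concerns syntactically *safe* programs whose guards are nested to depth $\ell$. For step sizes $\gamma_k\asymp1/k$ and $\eta_k\asymp k^{-1/\ell+\epsilon}$, it states that almost surely the iterates leave a given compact set or $\liminf_k\|\nabla g(\theta_k)\|=0$. They leave convergence rates open.

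**The Cost of Nesting.** Nested sigmoids sharpen one another.

**Example 1.1.** Let $T_0(x)\equiv x$ and $T_{j+1}(x)\equiv\mathbf{if}\ T_j(x)<0\ \mathbf{then}\ {-1}\ \mathbf{else}\ 1$. All $T_\ell$ with $\ell\ge1$ compute the same function. Their sigmoid smoothings are $t_0(x)=x$ and $t_{j+1}=\tanh(t_j/2\eta)$. If $\eta\le1$ and $|x|\le\eta^\ell$, then $|t_j(x)|\le\eta^{\ell-j}$ for $j\le\ell$. Since $\operatorname{sech}^2(1/2)>2/3$, the chain rule gives
$$t_\ell'(x)\ge(3\eta)^{-\ell}\qquad(|x|\le\eta^\ell).\tag{2}$$
For Gaussian $x$, the second moment of $t'_\ell(x)$ is therefore at least of order $\eta^{-\ell}$.

**Contributions.**

1. For the original algorithm we replace $\liminf$ by $\lim$, replace safety by a weaker semantic condition, and admit more schedules (Theorem 5.3(i)). Our summability condition is also necessary whenever $\gamma_k=O(\eta_k^\ell)$ (Theorem 6.1). Projecting onto a polytope removes the possibility of escape.
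2. We give a smoothing with variance $O(1/\eta)$ at every depth. With it DSGD is correct for *all* programs (Theorem 5.3(iii)).
3. For non-degenerate polynomial guards, however singular their zero sets, we make the bias $O(\eta^r)$ for any prescribed $r$. DSGD then attains the usual exponents of SGD up to $\epsilon$ (Theorem 5.4). Sigmoid smoothing provably falls short of the local exponent, even for $\ell=1$ (Theorem 6.2).

**Related Work.** WKO is the closest work. We use their language and algorithm, and their idea of bounding the variance by integration by parts. Lee et al. (2018) correct the bias by boundary terms, with an efficient method for affine guards. Scheffler et al. (2026) correct it by surface integrals or a score-type residual. Miasojedow and Zakrzewski (2026) analyse a zeroth-order method with shrinking mollifiers; for discontinuous objectives their guarantees concern mollified gradients.

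Unbiased estimators with bounded variance already give the usual rates of SGD (Ghadimi and Lan, 2013), and the score estimator is often of this kind. High-order finite differences approach these rates (Fabian, 1967; Polyak and Tsybakov, 1990). We claim no better exponents than these methods. Our results concern the reparameterisation gradient of a smoothed program.

Several of our tools are established ones.

- Trading higher moments for larger steps, and using Sard's theorem to obtain full convergence, are standard in stochastic approximation (Benaïm, 1999; see also Nguyen et al., 2026).
- Biased gradients are treated by Tadić and Doucet (2017) and Karandikar and Vidyasagar (2023). Without projection, Proposition 4.1 also follows from Lemma B.1 and Theorem 2.1 of Tadić and Doucet.
- Our Lyapunov function is that of Davis and Drusvyatskiy (2019). The local rate uses the argument of Robbins and Siegmund (1971).
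- Localising near a discontinuity and estimating jump terms with kernels are familiar in finance (Fournié et al., 1999; Liu and Hong, 2011).
- Integrating by parts with the functional equation of Bernstein (1972) is the classical way to continue $p^\lambda$ analytically. We are not aware of its earlier use to design gradient estimators.

## 2 PROBLEM SETUP

Write $\langle z\rangle=(1+\|z\|^2)^{1/2}$. A smooth function is *tempered* if it and each of its derivatives are polynomially bounded. The class $\mathrm{Expr}$ is generated by
$$F::=z_j\mid f(F,\dots,F)\mid\mathbf{if}\ F<0\ \mathbf{then}\ F\ \mathbf{else}\ F,$$
with tempered primitives $f$. Each $F$ denotes a function $[\![F]\!]:\mathbb R^n\to\mathbb R$.

The first argument of a conditional is its *guard*. We list all occurrences of guards in $F$, including nested ones, as $G_1,\dots,G_M$. The *depth* of a variable is $0$. The depth of a compound expression is the largest depth of its arguments, where a guard counts one extra. $\mathrm{Expr}_\ell$ consists of the expressions of depth at most $\ell$.

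We call $F$ *non-degenerate* if every $[\![G_j]\!]$ is non-zero almost everywhere. It has *polynomial guards* if every primitive occurring inside a guard is a polynomial. Primitives outside guards are unrestricted.

WKO call $F$ *safe* if each guard is either an a.e. non-zero primitive applied to distinct variables, or a conditional built from such guards. Safe expressions are non-degenerate, but the converse fails.

**Example 2.1.** Let $H(E)\equiv\mathbf{if}\ E<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1$. The two-layer step network $H(z_1\cdot H(z_2)+z_3)$ is non-degenerate and has polynomial guards. It is not safe, because a guard does arithmetic on the result of a conditional.

**Problem Statement.** We seek stationary points of (1) in a compact set $\Theta\subseteq\mathbb R^m$, under the following standing assumption.

**Assumption 2.2.** There are open sets $S\subseteq\mathbb R^n$ and $\Theta'\supseteq\Theta$ such that:

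1. $\mathcal D$ is a smooth probability density on $S$, and it and its derivatives are $O(\langle s\rangle^{-J})$ for every $J$.
2. $\phi$ is smooth on $\Theta'\times S$, and it and its derivatives are bounded by polynomials in $s$.
3. Each $\phi_\theta$ is a diffeomorphism of $S$, and $\inf_{\theta,s}|\det\mathbf J\phi_\theta(s)|>0$.

These are the assumptions of WKO, with $S$ the interior of the support. We make explicit that the conditions on $\phi$ hold to all orders and on a neighbourhood of $\Theta$.

Throughout, $0<\eta\le1$. The constants $c,C>0$ may change from line to line but never depend on $\eta$, $k$ or $\theta$.

## 3 SMOOTHING

The *sigmoid smoothing* $[\![F]\!]_\eta$ leaves variables and primitives unchanged and sets
$$[\![\mathbf{if}\ G<0\ \mathbf{then}\ A\ \mathbf{else}\ B]\!]_\eta=\sigma(-[\![G]\!]_\eta/\eta)\,[\![A]\!]_\eta+\sigma([\![G]\!]_\eta/\eta)\,[\![B]\!]_\eta,$$
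where $\sigma(x)=1/(1+e^{-x})$.

**Blended Smoothing.** A *kernel* is a smooth $\kappa:\mathbb R\to\mathbb R$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. It may take negative values. We define
$$P_F=\prod_{j=1}^M\big|[\![G_j]\!]\big|,\qquad [\![F]\!]^\kappa_\eta=[\![F]\!]+\kappa(P_F/\eta)\cdot\big([\![F]\!]_1-[\![F]\!]\big).\tag{3}$$
Away from branch boundaries this is the exact program. Near them it is the fixed smooth function $[\![F]\!]_1$. The coefficient $\eta$ occurs only once, so its effect cannot compound.

Apart from one evaluation of $\kappa$, the cost of (3) is linear in the size of $F$. Automatic differentiation applies: branch decisions are locally constant where $P_F>0$, and (3) agrees locally with $[\![F]\!]_1$ where $P_F<\eta/2$.

**Degenerate Guards.** Let $F^\delta$ be obtained by replacing every guard $G$ by $G+\delta$. The *shifted* blended smoothing is
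$$[\![F]\!]^{\kappa,+}_\eta=[\![F^\delta]\!]^\kappa_\eta\qquad\text{with }\delta=\eta^{1/(M+1)}.$$

We treat the three constructions together. A family $(u_\eta)$ of smooth functions on $\mathbb R^n$ is a *smoothing of $F$ with exponent $d\ge0$* if $u_\eta\to[\![F]\!]$ a.e. as $\eta\to0$ and, for some $C$ and $J$,
$$|u_\eta|\le C\langle z\rangle^J,\qquad\|\nabla u_\eta\|\le C\eta^{-d}\langle z\rangle^J,\qquad\int\langle z\rangle^{-J}\|\nabla u_\eta\|^2\,dz\le C\eta^{-d}.\tag{4}$$

**Proposition 3.1.** Let $\kappa$ be any kernel.

- (i) For non-degenerate $F\in\mathrm{Expr}_\ell$, $[\![F]\!]_\eta$ is a smoothing with exponent $\ell$.
- (ii) For non-degenerate $F$, $[\![F]\!]^\kappa_\eta$ is a smoothing with exponent $1$.
- (iii) For every $F\in\mathrm{Expr}$, $[\![F]\!]^{\kappa,+}_\eta$ is a smoothing with exponent $1$.

The bounds in (i) are essentially due to WKO. Appendix A proves all three parts.

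## 4 DIAGONALISATION SGD

Fix a closed convex polyhedron $K\supseteq\Theta$ with Euclidean projection $\Pi_K$, a point $\theta_1\in\Theta$, and deterministic sequences $\gamma_k>0$ and $\eta_k\in(0,1]$. With independent samples $s^{(k)}\sim\mathcal D$, DSGD is
$$\theta_{k+1}=\Pi_K\big(\theta_k-\gamma_kX_{\eta_k}(\theta_k,s^{(k)})\big),\qquad X_\eta(\theta,s)=\nabla_\theta\,u_\eta(\phi_\theta(s)).$$
Define the exit time and the stationarity measure by
$$\tau=\inf\{k:\theta_k\notin\Theta\},\qquad R(\theta)=\|\theta-\Pi_K(\theta-\nabla g(\theta))\|.$$

For $K=\mathbb R^m$ this is the algorithm of WKO, and $R=\|\nabla g\|$. If $K=\Theta$ is a polytope, then $\tau=\infty$, and the zeros of $R$ are the constrained stationary points.

Our condition on the schedule is
$$\eta_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k\big(\gamma_k\eta_k^{-d}\big)^q<\infty\ \text{ for some }q\ge1.\tag{5}$$
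The case $q=1$ is the condition used by WKO. We need three pre-conditions:

- **(D1)** $g$ is $C^\infty$ near $\Theta$.
- **(D2)** The bias $\beta(\eta)=\sup_{\theta\in\Theta}\|\mathbb E_sX_\eta(\theta,s)-\nabla g(\theta)\|$ tends to $0$ with $\eta$.
- **(D3)** For every $p\ge2$, $\sup_{\theta\in\Theta}\mathbb E_s\|X_\eta(\theta,s)\|^p\le C_p\,\eta^{-d(p-1)}$.

**Proposition 4.1 (Correctness).** Assume (D1)–(D3) and (5). Almost surely on $\{\tau=\infty\}$, $R(\theta_k)\to0$ and $g(\theta_k)$ converges.

Call $\theta^*\in\Theta$ a *regular minimum* if $R(\theta^*)=0$ and $\nabla^2g(\theta^*)$ is positive definite.

**Proposition 4.2 (Rates).** Assume (D1), (D3) and $\beta(\eta)\le C\eta^r$ with $r>0$.

(a) If $\gamma_k\asymp k^{-(d+2r)/(d+4r)}$ and $\eta_k\asymp k^{-1/(d+4r)}$, then for $N\ge2$,
$$\frac1N\sum_{k=1}^N\mathbb E\big[R(\theta_k)^2\mathbf 1_{k<\tau}\big]\le CN^{-2r/(d+4r)}\log N.$$

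(b) Let $\rho_*=r/(d+2r)$ and $0<\epsilon<\rho_*$, and let $\theta^*$ be a regular minimum. If $\gamma_k\asymp k^{-1+\epsilon/2}$ and $\eta_k\asymp k^{-1/(d+2r)}$, then $\|\theta_k-\theta^*\|=O(k^{-\rho_*+\epsilon})$ almost surely on $\{\tau=\infty,\ \theta_k\to\theta^*\}$.

Both schedules satisfy (5), since $\gamma_k\eta_k^{-d}$ decays polynomially. The proofs are in Appendix B.

## 5 ESTABLISHING PRE-CONDITIONS

The proofs of the two propositions in this section are in Appendix C.

### 5.1 Uniform Convergence and Moments

The density of $\phi_\theta(s)$ decays rapidly together with all its derivatives, uniformly in $\theta$. This converts (4) into the pre-conditions.

**Proposition 5.1.** Every smoothing with exponent $d$ satisfies (D1)–(D3).

### 5.2 Bounding the Bias

For non-degenerate polynomial guards, the bias of (3) is a finite sum of integrals $\int_\Omega\psi\cdot\kappa(p/\eta)$. Here $\psi$ decays rapidly, and $p$ is a polynomial that is positive on $\Omega$. Kernels with vanishing moments make such integrals small when $p$ is affine. If the zero set of $p$ is singular, fractional powers of $\eta$ and logarithms can appear. We cancel them using the following results.

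**Bernstein–Sato Polynomials.** Let $p\ne0$ be a real polynomial in $n$ variables.

- There is a monic polynomial $b_p$, chosen of least degree, and a differential operator $Q(\lambda)$ in $z$ with coefficients polynomial in $(\lambda,z)$, such that $Q(\lambda)p^{\lambda+1}=b_p(\lambda)p^\lambda$ (Bernstein, 1972). In particular, this holds as an identity of functions on $\{p>0\}$.
- The roots of $b_p$ are negative rational numbers (Kashiwara, 1976).
- For fixed $n$ and $e$, the set $\mathcal B_{n,e}=\{b_p:\deg p\le e\}$ is finite (Lyubeznik, 1997).

Let $e$ bound the degree of $G_1\cdots G_M$ under every choice of branches. Such a bound can be read off the syntax. Given any kernel $\kappa_0$ and an integer $r\ge1$, define
$$B(\lambda)=\prod_{b\in\mathcal B_{n,e}}\ \prod_{i=0}^{r-1}\frac{b(\lambda+i)}{b(i)},\qquad\kappa_r=B\Big(t\frac d{dt}\Big)\kappa_0.\tag{6}$$
Since $B(0)=1$, the function $\kappa_r$ is again a kernel.

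**Proposition 5.2.** Let $F$ be non-degenerate with polynomial guards, and let $P_F=0$ on $\partial S$. Then $[\![F]\!]^{\kappa_r}_\eta$ has bias $\beta(\eta)\le C\eta^r$.

The condition on $\partial S$ is vacuous for $S=\mathbb R^n$. If $S$ is a product of lines and half-lines $\{z_i>0\}$, it can be arranged by adding the summands $\mathbf{if}\ z_i<0\ \mathbf{then}\ 0\ \mathbf{else}\ 0$ to $F$.

The proof needs only those factors of (6) that come from $F$. For a single affine guard, $b(\lambda)=\lambda+1$, and the construction gives $\frac1{r!}\frac{d^r}{dt^r}(t^r\kappa_0)$. This is an ordinary kernel with $r$ vanishing moments on $(0,\infty)$.

### 5.3 Concluding Correctness

**Theorem 5.3 (Correctness of DSGD).** Let $\kappa$ be any kernel, and consider any of the following cases:

- (i) $F\in\mathrm{Expr}_\ell$ is non-degenerate, $u_\eta=[\![F]\!]_\eta$ and $d=\ell$;
- (ii) $F$ is non-degenerate, $u_\eta=[\![F]\!]^\kappa_\eta$ and $d=1$;
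- (iii) $F\in\mathrm{Expr}$ is arbitrary, $u_\eta=[\![F]\!]^{\kappa,+}_\eta$ and $d=1$.

If the schedule satisfies (5), then almost surely either $\tau<\infty$, or $g(\theta_k)$ converges and
$$\lim_{k\to\infty}R(\theta_k)=0.$$
If $K=\Theta$ is a polytope, the first alternative does not occur.

*Proof.* Combine Propositions 3.1, 5.1 and 4.1. ∎

**Theorem 5.4 (Rates of DSGD).** Let $F$ be as in Proposition 5.2, of any depth, and let $\epsilon>0$. There are an integer $r$ and two power-law schedules, all depending only on $\epsilon$, such that DSGD with $[\![F]\!]^{\kappa_r}_\eta$ satisfies the following.

(a) Under the first schedule,
$$\frac1N\sum_{k=1}^N\mathbb E\big[R(\theta_k)^2\mathbf 1_{k<\tau}\big]=O(N^{-1/2+\epsilon}).$$

(b) Under the second schedule, for each regular minimum $\theta^*$, almost surely on $\{\tau=\infty,\ \theta_k\to\theta^*\}$,
$$\|\theta_k-\theta^*\|=O(k^{-1/2+\epsilon}).$$

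*Proof.* By Propositions 3.1(ii), 5.1 and 5.2, Proposition 4.2 applies with $d=1$ and any $r$. Both $2r/(1+4r)$ and $r/(1+2r)$ tend to $1/2$ as $r\to\infty$. ∎

#### 5.3.1 Discussion

**Admissible Schedules.** For $\gamma_k\asymp k^{-\alpha}$ with $0<\alpha\le1$, and $\eta_k\asymp k^{-\nu}$, condition (5) says $0<d\nu<\alpha$. Thus Theorem 5.3(i) with $K=\mathbb R^m$ contains the theorem of WKO. Finitely many initial $\eta_k>1$ do no harm, since $\theta_1$ is arbitrary.

For $\gamma_k\asymp1/k$ we may even take $\eta_k^d\asymp(\log k)^a/k$ for any $a>0$. Under blended smoothing this allows $\eta_k\asymp(\log k)/k$ at every depth.

**The Relaxed Condition of WKO.** WKO remark that their $\liminf$ conclusion persists if $\sum_{k\le N}\gamma_k^2\eta_k^{-\ell}=o(\sum_{k\le N}\gamma_k)$. This does not suffice for a limit. The schedule $\gamma_k=1/k$, $\eta_k^\ell\asymp(\log\log k)/k$ satisfies it but falls under Theorem 6.1.

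## 6 LOWER BOUNDS FOR SIGMOID SMOOTHING

In this section $\ell\ge1$, $\Theta=[-1,1]$, and $K$ is $\Theta$ or $\mathbb R$. Each instance has a safe $F\in\mathrm{Expr}_\ell$ with polynomial guards, $S=\mathbb R^n$ and $g(\theta)=(1+\theta^2)/2$. Hence $R(\theta)=|\theta|$. The iteration uses $[\![F]\!]_\eta$ and is defined for all real $\theta$, so we do not stop it at $\tau$. The proofs are in Appendix D.

**Theorem 6.1 (Necessity).** Suppose that $\eta_k\to0$, that $\gamma_k=O(\eta_k^\ell)$, and that $\sum_k\gamma_k(\gamma_k\eta_k^{-\ell})^q=\infty$ for every $q\ge1$. Then there is an instance for which $\mathbb P(\theta_k\to0)=0$.

In particular, convergence can fail at the endpoint $\gamma_k=1/k$, $\eta_k=k^{-1/\ell}$.

**Theorem 6.2 (Rate Barrier).** There is an instance with Gaussian $\mathcal D$ with the following property. For all $\gamma_k\asymp k^{-\alpha}$ with $0\le\alpha\le1$, all deterministic sequences $\eta_k\in(0,1]$ and all $\rho>1/(\ell+2)$,
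$$\mathbb P\big(\theta_k=O(k^{-\rho})\big)=0.$$

This instance has $\beta(\eta)\asymp\eta$. For $K=\Theta$, Propositions 4.1 and 4.2(b) therefore show that sigmoid smoothing attains the exponent $1/(\ell+2)$ up to $\epsilon$. On the same instance, blended smoothing gives $\theta_k=O(k^{-1/2+\epsilon})$ almost surely, by Theorems 5.3 and 5.4. So the gain from blending cannot be obtained by rescaling $\eta$.

## 7 CONCLUDING REMARKS

DSGD approaches stationarity along its whole trajectory under a sharp summability condition. Its dependence on nesting depth comes from composing sigmoids and disappears under blended smoothing. For non-degenerate polynomial guards, discontinuities then cost only an arbitrarily small loss in the usual exponents of SGD.

**Limitations and Future Directions.** We report no experiments. Our constants may be exponential in $M$ and grow quickly with $r$, and Bernstein–Sato polynomials are expensive to compute. Theorem 5.4 therefore does not imply a gain on short runs. We do not treat rates for general smooth guards, necessity when $\gamma_k\eta_k^{-\ell}$ is unbounded, or avoidance of saddle points.

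## A Supplementary Materials for Section 3

**Lemma A.1.** Let $h\in C^2(\mathbb R^n)$, let $\varrho\ge0$ be continuous and integrable on $\mathbb R$, and let $w=\langle z\rangle^{-J}$ with $J\ge0$. Then
$$\int w\,\varrho(h/\eta)\|\nabla h\|^2\le\eta\,\|\varrho\|_{L^1}\int w\,\big((J+1)\|\nabla h\|+|\Delta h|\big).$$

*Proof.* Put $\Psi(x)=\int_{-\infty}^x\varrho$, so that $0\le\Psi\le\|\varrho\|_{L^1}$. For $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\|\nabla\chi\|\le1$, integration by parts gives
$$\int\chi w\,\varrho(h/\eta)\|\nabla h\|^2=-\eta\int\Psi(h/\eta)\operatorname{div}(\chi w\nabla h).$$
Use $\|\nabla w\|\le Jw$ and let $\chi$ increase to $1$. ∎

**Proof of Proposition 3.1(i).** At a point where no guard vanishes, structural induction gives $[\![E]\!]_\eta\to[\![E]\!]$ for every subexpression $E$. By non-degeneracy, this covers almost every point.

For the bounds we prove, by structural induction, that (4) holds with $d=\ell$ and with $\|\nabla u\|^2+|\Delta u|$ in place of $\|\nabla u\|^2$. This is clear for variables. The bounds are preserved by tempered primitives, after increasing $J$, by the chain rule and
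$$\Delta f(u_1,\dots,u_k)=\sum_i\partial_if\,\Delta u_i+\sum_{i,j}\partial_i\partial_jf\ \nabla u_i\cdot\nabla u_j.$$

A smoothed conditional is a polynomial in its smoothed branches and in $v=\sigma(h/\eta)$. Here the smoothed guard $h$ satisfies the bounds with exponent $\ell-1$. It therefore suffices to treat $v$.

We have $|v|\le1$ and $\|\nabla v\|\le\eta^{-1}\|\nabla h\|$. Since $|\sigma''|\le\sigma'\le1$,
$$\|\nabla v\|^2+|\Delta v|\le2\eta^{-2}\sigma'(h/\eta)\|\nabla h\|^2+\eta^{-1}|\Delta h|.$$
By Lemma A.1, for large $J$ the integral of the right side against $w$ is at most
$$C\eta^{-1}\int w\,(1+\|\nabla h\|^2+|\Delta h|)\le C\eta^{-\ell}.\qquad∎$$

**Cells.** Let $\omega\in\{-1,1\}^M$. For a subexpression $E$, let $E_\omega$ be the tempered function obtained by replacing the $j$-th conditional by its then-branch if $\omega_j=-1$ and by its else-branch otherwise. Define
$$U_\omega=\{z:\omega_jG_{j,\omega}(z)>0\text{ for all }j\},\qquad P_\omega=\prod_j\omega_jG_{j,\omega}.$$

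**Lemma A.2.** The open sets $U_\omega$ partition $\{P_F>0\}$. On $U_\omega$ we have $[\![F]\!]=F_\omega$ and $P_F=P_\omega$. On $\partial U_\omega$ we have $P_\omega=0$.

*Proof.* For $z\in U_\omega$, structural induction gives $[\![E]\!](z)=E_\omega(z)$ for all subexpressions $E$. Indeed, once this holds for a guard, the program takes the branch prescribed by $\omega$. So $\omega$ is the vector of signs of the guards at $z$, and the cells are disjoint.

Conversely, suppose $P_F(z)>0$ and let $\omega$ be this sign vector. Then $[\![E]\!](z)=E_\omega(z)$ for all $E$, so $z\in U_\omega$.

On $\partial U_\omega$, all factors of $P_\omega$ are non-negative and not all are positive. ∎

**Proof of Proposition 3.1(ii).** The function $\tilde u=[\![F]\!]_1$ is tempered. By Lemma A.2,
$$u_\eta=\tilde u+\sum_\omega\mathbf 1_{U_\omega}\,\big(1-\kappa(P_\omega/\eta)\big)(F_\omega-\tilde u).$$
Each summand vanishes near $\partial U_\omega$ and is therefore smooth on $\mathbb R^n$. We obtain $|u_\eta|\le C\langle z\rangle^J$ and
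$$\|\nabla u_\eta\|\le C\langle z\rangle^J\Big(1+\eta^{-1}\sum_\omega|\kappa'(P_\omega/\eta)|\,\|\nabla P_\omega\|\Big).$$
This gives the second bound in (4). The third follows by squaring and applying Lemma A.1 with $h=P_\omega$, $\varrho=(\kappa')^2$ and a larger $J$.

Finally, $u_\eta(z)=[\![F]\!](z)$ as soon as $\eta\le P_F(z)$, and $P_F>0$ a.e. ∎

**Proof of Proposition 3.1(iii).** The proof of smoothness and of (4) in part (ii) did not use non-degeneracy. Its constants are uniform over $F^\delta$ for $\delta\in[0,1]$, because the corresponding $\tilde u$, $F_\omega$ and $P_\omega$ are tempered jointly in $(z,\delta)$.

For convergence, fix $z$. Take $\eta$ so small that $2\delta\le|[\![G_j]\!](z)|$ for every guard not vanishing at $z$. By structural induction, $F^\delta$ takes the same branches as $F$ at $z$, and its guards take the values $[\![G_j]\!](z)+\delta$. These have modulus at least $\delta$. Hence $P_{F^\delta}(z)\ge\delta^M\ge\eta$, and $u_\eta(z)=[\![F]\!](z)$. ∎

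## B Supplementary Materials for Section 4

After multiplying by a cut-off that equals $1$ near $\Theta$, we may assume $g\in C_c^\infty(\mathbb R^m)$. Let $L\ge1$ be a Lipschitz constant of $\nabla g$. Then $R$ is $(2+L)$-Lipschitz.

Put $X_k=X_{\eta_k}(\theta_k,s^{(k)})$ for $k<\tau$. For $k\ge\tau$, freeze the iteration by setting $X_k=0$. Let $\mathbb E_k$ denote expectation given the first $k-1$ samples, and write
$$\xi_k=X_k-\mathbb E_kX_k,\qquad\Gamma_{k,k'}=\sum_{i=k}^{k'-1}\gamma_i.$$
A real sequence $(e_k)$ is *negligible* if there are $\varepsilon_k\to0$ such that $|\sum_{i=k}^{k'-1}e_i|\le\varepsilon_k(1+\Gamma_{k,k'})$ for all $k<k'$.

**Lemma B.1.** Assume (D3) and (5). Let $x_k$ be uniformly bounded vectors determined by the first $k-1$ samples. Then $\gamma_k\to0$, and almost surely $(\gamma_k\,x_k\cdot\xi_k)$ and $(\gamma_k^2\|X_k\|^2)$ are negligible.

*Proof.* Put $a_k=\gamma_k\eta_k^{-d}\ge\gamma_k$. By (5), $\sum\gamma_k^{q+1}<\infty$, so $\gamma_k\to0$. By (D3),
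$$\mathbb E_k(\gamma_k\|X_k\|)^p\le C_p\,\gamma_ka_k^{p-1}\qquad(p\ge2).$$

Over the indices with $a_k>1$ we have $\sum\gamma_ka_k<\infty$. Their contributions to the two series therefore converge almost surely: the first is an $L^2$-bounded martingale, and the second has finite mean. We may thus replace these terms, and these $a_k$, by $0$ and assume $a_k\le1$.

Let $Y_k$ be either $\gamma_k\,x_k\cdot\xi_k$ or $\gamma_k^2(\|X_k\|^2-\mathbb E_k\|X_k\|^2)$. In both cases the $Y_k$ are martingale differences with $\mathbb E_k|Y_k|^p\le C_p\gamma_ka_k^{p-1}$. We use the Burkholder–Rosenthal inequality (Burkholder, 1973): for martingale differences and $p\ge2$,
$$\mathbb E\max_N\Big|\sum_{k\le N}Y_k\Big|^p\le C_p\Big(\mathbb E\Big(\sum_k\mathbb E_kY_k^2\Big)^{p/2}+\sum_k\mathbb E|Y_k|^p\Big).$$

Split $\mathbb N$ into consecutive finite blocks $I_j$ with $1\le\sum_{I_j}\gamma_k\le C$. Let $M_j$ be the largest modulus of a partial sum of the $Y_k$ over $I_j$. Taking $p=2q$ and using Hölder's inequality,
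$$\mathbb EM_j^{2q}\le C\Big(\sum_{I_j}\gamma_ka_k\Big)^q+C\sum_{I_j}\gamma_ka_k^{2q-1}\le C\sum_{I_j}\gamma_ka_k^q.$$
This is summable in $j$, so $M_j\to0$ almost surely. Likewise,
$$\sum_{I_j}\gamma_k^2\,\mathbb E_k\|X_k\|^2\le C\sum_{I_j}\gamma_ka_k\to0.$$
The claim follows because $[k,k')$ meets at most $2+\Gamma_{k,k'}$ blocks. ∎

**A Descent Inequality.** For $\theta\in K$, let
$$V(\theta)=\min_{y\in K}\big\{g(y)+L\|y-\theta\|^2\big\}.$$
This problem is strongly convex. Its unique minimiser $\hat\theta$ depends continuously on $\theta$, and $V$ is continuous and bounded on $K$. If $R(\theta)=0$, then $y=\theta$ satisfies the optimality condition, so $V(\theta)=g(\theta)$.

Put $v=\hat\theta-\theta$. Optimality means that $\hat\theta=\Pi_K(\hat\theta-\nabla g(\hat\theta)-2Lv)$. Hence $R(\hat\theta)\le2L\|v\|$ and $R(\theta)\le5L\|v\|$. Since $V(\theta)\le g(\theta)$, we also have
$$v\cdot\nabla g(\theta)\le g(\hat\theta)-g(\theta)+\tfrac L2\|v\|^2\le-\tfrac L2\|v\|^2.$$

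Write $V_k=V(\theta_k)$ and $v_k=\hat\theta_k-\theta_k$. As $\Pi_K$ is non-expansive,
$$V_{k+1}\le g(\hat\theta_k)+L\|v_k+\gamma_kX_k\|^2=V_k+2L\gamma_k\,v_k\cdot X_k+L\gamma_k^2\|X_k\|^2.$$
Using $2L\|v\|\beta\le\frac{L^2}2\|v\|^2+2\beta^2$, we obtain for $k<\tau$
$$V_{k+1}\le V_k-\tfrac1{50}\gamma_kR(\theta_k)^2+e_k,\tag{7}$$
where
$$e_k=2\gamma_k\beta(\eta_k)^2+2L\gamma_k\,v_k\cdot\xi_k+L\gamma_k^2\|X_k\|^2.$$

**Proof of Proposition 4.1.** Apply Lemma B.1 with $x_k$ equal to $v_k\mathbf 1_{k<\tau}$, to $\theta_k\mathbf 1_{k<\tau}$ and to each coordinate vector. Fix an outcome for which its conclusions hold and $\tau=\infty$. By (D2), the sequence $(e_k)$ is negligible.

*Step 1: stationary values form a null set.* Let $Z=\{\theta\in\Theta:R(\theta)=0\}$. A point of $Z$ lies in the relative interior of one of the finitely many faces of $K$. It is a critical point of $g$ restricted to the affine hull of that face. By Sard's theorem, the compact set $V(Z)=g(Z)$ has measure zero.

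*Step 2: $V_k$ converges.* Otherwise there are $a,a'$ with
$$\liminf V_k<a<a'<\limsup V_k\qquad\text{and}\qquad[a,a']\cap V(Z)=\emptyset.$$
By compactness, $R^2/50\ge c>0$ on $\Theta\cap V^{-1}[a,a']$. There are arbitrarily large $k<k'$ with $V_k<a$, $V_{k'}>a'$ and $V_i\in[a,a']$ for $k<i<k'$. Summing (7) gives
$$a'-a\le-c\,(\Gamma_{k,k'}-\gamma_k)+\varepsilon_k(1+\Gamma_{k,k'})\le c\gamma_k+\varepsilon_k$$
once $\varepsilon_k\le c$. The right side tends to $0$, a contradiction.

*Step 3: $R(\theta_k)\to0$.* For $i\ge k$,
$$\|\theta_{i+1}-\theta_k\|^2\le\|\theta_i-\theta_k\|^2-2\gamma_i(\theta_i-\theta_k)\cdot(\mathbb E_iX_i+\xi_i)+\gamma_i^2\|X_i\|^2.$$
The vectors $\theta_i$ and $\mathbb E_iX_i$ are bounded. Summing, we find $\varepsilon_k'\to0$ such that
$$\|\theta_i-\theta_k\|^2\le C\,\Gamma_{k,i}+\varepsilon_k'(1+\Gamma_{k,i}).\tag{8}$$

Fix $t>0$ and let $k'$ be the first index with $\Gamma_{k,k'}\ge t$. By (7) and Step 2, $\sum_{i=k}^{k'-1}\gamma_iR(\theta_i)^2\to0$ as $k\to\infty$. Hence $\min_{k\le i<k'}R(\theta_i)\to0$. By (8), $\limsup R(\theta_k)\le(2+L)\sqrt{Ct}$, and $t$ was arbitrary.

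All accumulation points therefore lie in $Z$, where $g=V$. So $g(\theta_k)-V_k\to0$, and $g(\theta_k)$ converges. ∎

**Proof of Proposition 4.2.** (a) Multiply (7) by $\mathbf 1_{k<\tau}$, take expectations and sum. Since $V$ is bounded on $K$,
$$\sum_{k\le N}\gamma_k\,\mathbb E[R(\theta_k)^2\mathbf 1_{k<\tau}]\le C+C\sum_{k\le N}\big(\gamma_k\eta_k^{2r}+\gamma_k^2\eta_k^{-d}\big).$$
Both summands on the right are $O(1/k)$. On the left, $\gamma_k\ge cN^{-(d+2r)/(d+4r)}$.

(b) There are a ball $O$ around $\theta^*$ and $\mu>0$ such that $\nabla g(\theta)\cdot(\theta-\theta^*)\ge\mu\|\theta-\theta^*\|^2$ on $O\cap K$. If $k<\tau$ and $\theta_k\in O$, non-expansiveness and Young's inequality give
$$\mathbb E_k\|\theta_{k+1}-\theta^*\|^2\le(1-\mu\gamma_k)\|\theta_k-\theta^*\|^2+C\gamma_k\eta_k^{2r}+C\gamma_k^2\eta_k^{-d}.$$
The last two terms are $O(k^{-1-2\rho_*+\epsilon})$.

Put $\rho=\rho_*-\epsilon$. Since $k\gamma_k\to\infty$, we have $(k+1)^{2\rho}(1-\mu\gamma_k)\le k^{2\rho}$ for $k\ge k_0$, provided $k_0$ is large. Define
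$$W_k=k^{2\rho}\|\theta_k-\theta^*\|^2\,\mathbf 1\{k<\tau,\ \theta_i\in O\text{ for }k_0\le i\le k\}.$$
Then $\mathbb E_kW_{k+1}\le W_k+Ck^{-1-\epsilon}$ for $k\ge k_0$. So $W_k+C\sum_{i\ge k}i^{-1-\epsilon}$ is a non-negative supermartingale and is almost surely bounded. Take the union over $k_0$. ∎

## C Supplementary Materials for Section 5

For $z\in S$ write $s=\phi_\theta^{-1}(z)$. The density of $z$ is $\mathcal D_\theta(z)=\mathcal D(s)/|\det\mathbf J\phi_\theta(s)|$. The following lemma extends the low-order estimates of WKO.

**Lemma C.1.** For every $J$ and every derivative $\partial$ in $(\theta,z)$, of any order including $0$, we have $\langle s\rangle^J\langle z\rangle^J|\partial\mathcal D_\theta(z)|\le C$ on $\Theta'\times S$.

*Proof.* Call a function of $(\theta,s)$ *rapid* if it and its derivatives are $O(\langle s\rangle^{-J})$ for all $J$, uniformly in $\theta$. By Assumption 2.2 and Cramer's rule, $1/|\det\mathbf J\phi|$ and the entries of $A=(\mathbf J\phi)^{-1}$ are tempered, uniformly in $\theta$. So $\mathcal D/|\det\mathbf J\phi|$ is rapid.

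In the coordinates $(\theta,s)$, differentiation in $z_i$ becomes $\sum_jA_{ji}\partial_{s_j}$. Differentiation in $\theta_i$ at fixed $z$ becomes $\partial_{\theta_i}-(A\,\partial_{\theta_i}\phi)\cdot\nabla_s$. Both operators preserve rapid functions. Finally, $\langle z\rangle$ is bounded by a polynomial in $s$. ∎

**Proof of Proposition 5.1.** Since $[\![F]\!]$ is polynomially bounded, Lemma C.1 lets us differentiate $g(\theta)=\int_S[\![F]\!]\,\mathcal D_\theta$ under the integral arbitrarily often. This gives (D1).

For fixed $\eta$, the bounds (4) and dominated convergence give $\mathbb EX_\eta=\nabla_\theta\int_Su_\eta\mathcal D_\theta$. Hence
$$\mathbb E_sX_\eta(\theta,s)-\nabla g(\theta)=\int_S\big(u_\eta-[\![F]\!]\big)\nabla_\theta\mathcal D_\theta\,dz.\tag{9}$$
So $\beta(\eta)\le C\int|u_\eta-[\![F]\!]|\,\langle z\rangle^{-J'}$ for any $J'$. Dominated convergence gives (D2).

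For (D3), note that $\|X_\eta\|\le C\langle s\rangle^{J_0}\|\nabla u_\eta(z)\|$ for some $J_0$. Bound $p-2$ of the gradient factors pointwise by (4). Lemma C.1 then gives
$$\mathbb E\|X_\eta\|^p\le C\eta^{-d(p-2)}\int\langle z\rangle^{-J}\|\nabla u_\eta\|^2\le C\eta^{-d(p-1)}.\qquad∎$$

**Proof of Proposition 5.2.** By (3), (9), Lemma A.2 and non-degeneracy, the $i$-th component of the bias is a sum, over the non-empty cells, of the integrals
$$I=\int_\Omega\psi\,\kappa_r(p/\eta),\qquad\Omega=U_\omega\cap S,\quad p=P_\omega,\quad\psi=([\![F]\!]_1-F_\omega)\,\partial_{\theta_i}\mathcal D_\theta.$$
Here $p$ is a non-zero polynomial of degree at most $e$ and is positive on $\Omega$. Since $P_F=0$ on $\partial S$, the cell $U_\omega$ does not meet $\partial S$. So $\partial\Omega\subseteq\partial U_\omega$, and $p=0$ on $\partial\Omega$. By Lemma C.1, $\psi$ and its derivatives decay faster than any power, uniformly in $\theta$.

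*Step 1: a functional equation for kernels.* Iterating Bernstein's equation gives
$$Q(\lambda)Q(\lambda+1)\cdots Q(\lambda+r-1)\,p^{\lambda+r}=\prod_{i=0}^{r-1}b_p(\lambda+i)\cdot p^\lambda.$$
The product on the right divides $B$. Multiply by the quotient and collect powers of $\lambda$. We obtain finitely many differential operators $Q_j$, with polynomial coefficients independent of $\lambda$, such that
$$B(\lambda)\,p^\lambda=\sum_j\lambda^j\,Q_j\,p^{\lambda+r}.$$

Write $\vartheta=t\,\frac d{dt}$. We claim that for every smooth $f$ on $(0,\infty)$,
$$(B(\vartheta)f)\circ p=\sum_jQ_j\big[p^r\cdot(\vartheta^jf)\circ p\big]\qquad\text{on }\{p>0\}.\tag{10}$$
For $f(t)=t^\lambda$ this is the previous identity, so (10) holds for all polynomials $f$. At a given point $z$, both sides depend only on finitely many derivatives of $f$ at $p(z)$. Replacing $f$ by a Taylor polynomial at $p(z)$ proves the claim.

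*Step 2: integration by parts.* Let $0<\eta'<\eta$ and
$$f(t)=\kappa_0(t/\eta)-\kappa_0(t/\eta').$$
This function is supported in $[\eta'/2,\eta]$. Since $\vartheta$ commutes with dilations,
$$B(\vartheta)f(t)=\kappa_r(t/\eta)-\kappa_r(t/\eta'),\qquad|t^r\vartheta^jf(t)|\le2\eta^r\|\vartheta^j\kappa_0\|_\infty.$$

The functions $p^r\cdot(\vartheta^jf)\circ p$ are tempered and vanish near $\partial\Omega$, and $\psi$ decays rapidly. So we may integrate (10) against $\psi$ over $\Omega$ and integrate by parts without boundary terms. With $Q_j^*$ the formal adjoint of $Q_j$,
$$\Big|\int_\Omega\psi\,\big(\kappa_r(p/\eta)-\kappa_r(p/\eta')\big)\Big|\le2\eta^r\sum_j\|\vartheta^j\kappa_0\|_\infty\int_\Omega|Q_j^*\psi|\le C\eta^r.$$
The constant does not depend on $\eta'$. As $\eta'\to0$, the function $\kappa_r(p/\eta')$ stays bounded and tends to $0$ pointwise on $\Omega$. Dominated convergence gives $|I|\le C\eta^r$. ∎

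## D Supplementary Materials for Section 6

We use $T_\ell$ and $t_\ell$ from Example 1.1. The symbols $s_i$ and $z_i$ denote coordinates of the current sample and of its image under $\phi_{\theta_k}$. If $\theta_k\to0$, then the projection is eventually inactive, so $\theta_{k+1}=\theta_k-\gamma_kX_k$ for large $k$.

**Proof of Theorem 6.1.** Put $a_k=\gamma_k\eta_k^{-\ell}$ and $A=\sup_ka_k$. Note that $\gamma_k\le A\eta_k^\ell\to0$.

*Step 1: the noise.* We construct a symmetric random variable $W$ with a Schwartz density such that
$$\sum_k\gamma_k\,\mathbb P(|W|\ge1/a_k)=\infty.\tag{11}$$
For $i\ge0$, let $\Lambda_i$ be the sum of $\gamma_k$ over those $k$ with $2^{-i-1}<a_k/A\le2^{-i}$. If some $\Lambda_i$ is infinite, a standard normal $W$ satisfies (11).

Otherwise, we use that $\sum_i\Lambda_i2^{-qi}=\infty$ for every $q\ge1$. It follows that, for each $q$, $\Lambda_i\ge2^{qi}$ for infinitely many $i$. Choose $1\le i_1<i_2<\cdots$ with $\Lambda_{i_q}\ge2^{qi_q}$, and give $W$ the density proportional to
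$$\sum_{q\ge1}2^{-qi_q}\,\mathcal N(x\mid0,4^{i_q}).$$
Any fixed derivative of the $q$-th term, multiplied by $|x|^J$, is at most $C2^{(J-q)i_q}$. This is summable in $q$, so the density is Schwartz. The indices counted by $\Lambda_{i_q}$ contribute at least $c\,\Lambda_{i_q}2^{-qi_q}\ge c$ to the series in (11), which therefore diverges.

*Step 2: the instance.* Let $s_1\sim\mathcal N(0,1)$ and $s_2\sim W$ be independent, and set
$$\phi_\theta(s)=(s_1+\theta,s_2),\qquad F\equiv z_1^2/2+z_2\cdot T_\ell(z_1).$$
Then $g(\theta)=(1+\theta^2)/2$ and $X_k=z_1+s_2\,t_\ell'(z_1)$.

Let $E_k$ be the event that $|z_1|\le\eta_k^\ell$ and $|s_2|\ge1/a_k$ in step $k$. By (2), $\gamma_k|X_k|\ge3^{-\ell}-\gamma_k$ on $E_k$. When $|\theta_k|\le1$, the probability of $E_k$ given the past is at least
$$c\,\eta_k^\ell\,\mathbb P(|W|\ge1/a_k)\ge(c/A)\,\gamma_k\,\mathbb P(|W|\ge1/a_k).$$
By (11) and Lévy's conditional Borel–Cantelli lemma, almost surely on $\{\theta_k\to0\}$ infinitely many $E_k$ occur. But $\gamma_kX_k\to0$ on that event, so it has probability zero. ∎

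**Proof of Theorem 6.2.** Let $s\sim\mathcal N(0,I_4)$ and
$$\phi_\theta(s)=(s_1+\theta,\ s_2\cos\theta-s_3\sin\theta,\ s_2\sin\theta+s_3\cos\theta,\ s_4),$$
$$F\equiv z_1^2/2+z_1\cdot(T_1(z_4)^2-1)-z_3\cdot T_\ell(z_2).$$
Assumption 2.2 holds, and $g(\theta)=(1+\theta^2)/2$.

*Step 1: the noise.* Since $\partial_\theta z=(1,-z_3,z_2,0)$, we have $X_k=\theta_k-\zeta_k$, where
$$\zeta_k=-s_1+\operatorname{sech}^2(z_4/2\eta_k)+z_2\,t_\ell(z_2)-z_3^2\,t_\ell'(z_2).$$
Given the past, $(s_1,z_2,z_3,z_4)$ is standard normal. So the $\zeta_k$ are independent. They have three further properties.

1. Gaussian integration by parts gives $\mathbb E[z_2t_\ell(z_2)]=\mathbb E[t_\ell'(z_2)]$. Hence $\mathbb E\zeta_k=\mathbb E\operatorname{sech}^2(z_4/2\eta_k)\asymp\eta_k$.
2. As $|t_\ell|\le1$ and $t_\ell'\ge0$, we have $\zeta_k\le|s_1|+1+|z_2|$.
3. By (2), $\zeta_k\le-(3\eta_k)^{-\ell}$ on the event $\{s_1\ge2,\ |z_2|\le\eta_k^\ell,\ |z_3|\ge1\}$. This event has probability at least $c\,\eta_k^\ell$.

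*Step 2: a convergent series.* Put
$$\rho_0=\frac1{\ell+2},\qquad w_k=k^{\alpha+\rho_0-1},\qquad x_k=\gamma_kw_k\asymp k^{\rho_0-1},\qquad Y_k=x_k\zeta_k.$$
Suppose that $\theta_k=O(k^{-\rho})$ with positive probability, for some $\rho>\rho_0$. On this event, for large $k$,
$$Y_k=x_k\theta_k+w_k(\theta_{k+1}-\theta_k).$$
We have $w_k\le k^{\rho_0}$ and $|w_{k+1}-w_k|=O(k^{\rho_0-1})$. Summation by parts shows that $\sum Y_k$ converges on this event. By Kolmogorov's zero–one law, it converges almost surely.

*Step 3: the contradiction.* Let $\bar Y_k=Y_k\mathbf 1_{|Y_k|\le1}$. By the three-series theorem, $\sum\mathbb E\bar Y_k$ and $\sum\operatorname{Var}\bar Y_k$ converge. Now
$$\mathbb E\bar Y_k=\mathbb EY_k+\mathbb E\big[|Y_k|\mathbf 1_{Y_k<-1}\big]-\mathbb E\big[Y_k\mathbf 1_{Y_k>1}\big].$$
By property 2, the last expectation is at most $\mathbb E(Y_k^+)^2\le Cx_k^2$. This is summable because $\rho_0\le1/3$. The first two terms are non-negative, so each of them is summable too.

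It follows that $\sum|\mathbb E\bar Y_k|<\infty$ and hence $\sum\mathbb E\bar Y_k^2<\infty$. Altogether,
$$\sum_k\Big(\mathbb EY_k+\mathbb E\min(|Y_k|,Y_k^2)\Big)<\infty.$$
By properties 1 and 3, this implies
$$\sum_k\Big(x_k\eta_k+\min\big(x_k,\ x_k^2\eta_k^{-\ell}\big)\Big)<\infty.$$
Once $x_k\le1$, the $k$-th summand is at least $x_k^{(\ell+2)/(\ell+1)}$. Its first term gives this bound if $\eta_k\ge x_k^{1/(\ell+1)}$, and its second term does so otherwise. But $x_k^{(\ell+2)/(\ell+1)}\asymp1/k$ is not summable, a contradiction. ∎
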